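# Self-Fulfilling Scars in Time-Inconsistent Dividend Problems with a Running Minimum Process

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether an equilibrium dividend barrier can depend on the running minimum of wealth when neither the dynamics nor the payoff does. We consider continuous, time-homogeneous barriers and mixtures of exponential discount functions with rates in a compact subset of $(0,\infty)$. Under exponential discounting, strict equilibrium barriers are constant. Under any non-exponential mixture, every monotone barrier that stays above the diagonal until it is frozen is a strict equilibrium, for each sufficiently large constant volatility and a suitable drift depending on current wealth alone. For such mixtures, constant volatility and a nondecreasing $C^1$ drift, history dependence requires the marginal return at the barrier to exceed the long-run discount rate. This threshold is sharp. When wealth earns interest above that rate, an open set of pseudo-exponential discount functions yields exactly one constant equilibrium barrier and a continuum of history-dependent ones that dominate it. For geometric Brownian motion, we determine exactly when a constant multiple of the running minimum is an equilibrium barrier.

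## 1 Introduction

In a singular control problem, the decision maker chooses a monotone process that may jump or grow like a local time. The dividend problem is a standard example. For a diffusion surplus and exponential discounting, it is optimal under standard conditions to pay out everything above a constant barrier; see Shreve, Lehoczky, and Gaver (1984) and Jeanblanc-Picqué and Shiryaev (1995).

Non-exponential discounting makes the problem time-inconsistent. Following Strotz (1955), one then seeks an equilibrium among successive managers. Zhao, Wei, and Wang (2014) treat bounded dividend rates, and Liang, Luo, and Yuan (2024) define equilibrium singular control laws through Skorokhod reflection. For the weighted discount functions of Ebert, Wei, and Zhou (2020), Bodnariu, Lindensjö, and Rodosthenous (2025) characterize equilibria by variational inequalities. Cao, Guan, Liang, and Luo (2026) obtain existence and uniqueness results for constant equilibrium dividend barriers. The laws in these papers do not use past values of wealth.

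Ferrari and Rodosthenous (2025) study singular control with a running minimum, and Dai, Guan, Liang, and Luo (2026) develop its time-inconsistent counterpart. In their dividend problems, a unit paid when the historical minimum is $m$ carries a weight such as $e^{-qm}$. The barrier then decreases in $m$, which Dai et al. interpret as a scarring effect. For $q=0$ they obtain a constant barrier, and they leave the uniqueness of equilibrium open.

However, in both papers the scar is built into the payoff. We ask whether this is necessary: *can the barrier depend on the running minimum only because future managers are expected to let it?* We call such a barrier a self-fulfilling scar, provided that the equilibrium inequalities are strict away from the barrier. This proviso excludes dependence caused by mere indifference.

Multiplicity and history dependence are familiar in discrete-time savings games. Krusell and Smith (2003) construct a continuum of Markov equilibria, and Bernheim, Ray, and Yeltekin (2015) study personal rules enforced by punishments. The present setting leaves less room. The memory is a single number, which responds to bad luck and to payouts in the same way, and the barrier must be continuous in it. Moreover, this number moves only toward ruin, so the equilibrium is determined by induction from ruin as long as the differential-algebraic equation for the barrier is nonsingular. The equilibria that we find are singular solutions of that equation. To our knowledge, they have not been considered before.

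We obtain four main results. All concern continuous, time-homogeneous barriers and non-exponential weighted discount functions with rates in a compact subset of $(0,\infty)$.

First, every monotone barrier in the sense of Definition 1 is a strict equilibrium of a model whose data do not involve the running minimum (Theorem 2). The volatility can be any constant above an explicit bound, and the drift is constructed from the barrier. This applies in particular to the barrier of Dai et al. (2026).

Second, for constant volatility and a nondecreasing $C^1$ drift $\mu$, an equilibrium barrier $b$ is constant whenever $\mu'(b(0))$ is at most the long-run discount rate (Theorem 3).

Third, this threshold is sharp (Theorem 4). We set $q=0$ in the example of Dai et al. (2026) and add interest at any rate above the long-run discount rate. For an open set of the remaining discount parameters, the unique constant equilibrium barrier is then dominated by a continuum of self-fulfilling scars. In particular, equilibria in their framework need not be unique.

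Fourth, for geometric Brownian motion, the barrier $b(m)=km$ is an equilibrium exactly when $k$ solves an explicit scalar equation. For each discount function in our class, a solution exists for an interval of growth rates (Theorem 5).

Section 2 sets up the model, and Section 3 characterizes barrier equilibria. Section 4 proves the general results, Section 5 treats the two examples, and Section 6 concludes. Technical proofs are collected in Section 7.

## 2 Model Setting

Let $B$ be a standard Brownian motion with its augmented natural filtration. The wealth and its running minimum follow

$$
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dB_t-dD_t,\qquad M_t=m\wedge\inf_{0\le s\le t}X_s,\qquad X_{0-}=x\ge m\ge0. \tag{2.1}
$$

A control $D$ is *admissible* if it is adapted, nondecreasing and càdlàg, with $D_{0-}=0$ and $\Delta D_t\le X_{t-}$. All processes are stopped at the ruin time $\tau=\inf\{t:X_t=0\}$. The payoff is

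$$
J(x,m;D)=\mathbb E_{x,m}\int_{[0,\infty)}\beta(t)\,dD_t. \tag{2.2}
$$

Thus $M$ enters neither the dynamics nor the payoff.

**Assumption 1.**

(a) $\beta(t)=\int e^{-\delta t}\nu(d\delta)$, where $\nu$ is a probability measure with compact support $I\subset(0,\infty)$.

(b) One of the following holds.

- *Model (A):* $\sigma$ is a positive constant and $\mu$ is Lipschitz.
- *Model (G):* $\mu(x)=rx$ and $\sigma(x)=\sigma_0x$ with $\sigma_0>0$.

We write $a=\sigma^2/2$, $\mathcal A\varphi=a\varphi_{xx}+\mu\varphi_x$ and $\langle\xi\rangle=\int\xi_\delta\,\nu(d\delta)$. Put

$$
\delta_-=\min I,\qquad \bar\delta=\langle\delta\rangle=-\beta'(0),\qquad \delta_+=\max I.
$$

Here $\delta_-$ is the long-run discount rate and $\bar\delta$ is the short-run rate. The function $\beta$ is non-exponential exactly when $\delta_-<\delta_+$. The letter $K$ denotes constants that may change from line to line.

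**Definition 1.** In Model (A), a *barrier* is a continuous function $b$ on an interval $[0,\bar m]$, $0<\bar m<\infty$, with $b(m)>m$. It is frozen above $\bar m$, that is, $b(m)=b(\bar m)$ for $m>\bar m$. In Model (G), the barriers are $b(m)=km$ with $k>1$, and initial states have $m>0$.

In Model (A) only $M\wedge\bar m$ matters, and in both models $M$ never increases. We may therefore work on

$$
\mathcal O=\{(x,m):0\le m\le\bar m,\ x\ge m\},
$$

where $\bar m$ is arbitrary in Model (G). The waiting region is $W=\{(x,m)\in\mathcal O:x<b(m)\}$.

**Proposition 1.** For every barrier and initial state, there is a unique admissible control $D^b$ that is continuous after time $0$ and satisfies

$$
D^b_0=(x-b(m))^+,\qquad X_t\le b(M_t),\qquad \int_{(0,\infty)}1_{\{X_t<b(M_t)\}}\,dD^b_t=0.
$$

*Proof.* See Subsection 7.1. ∎

**Definition 2.** For an admissible control $L$ and $h>0$, let $D^h$ follow $L$ on $[0,h)$ and the barrier $b$ from time $h$ on. We call $b$ an *equilibrium* if, for every initial state and every admissible $L$,

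$$
\limsup_{h\downarrow0}\frac{J(x,m;D^h)-J(x,m;D^b)}{h}\le0.
$$

**Remark 1.** This is Definition 3 of Dai et al. (2026) without their condition $L_{h-}-L_0\le Kh$. The two definitions give the same equilibrium barriers, because the necessity part of Theorem 1 uses only perturbations that satisfy this condition.

## 3 The Extended HJB Equation System

We first solve the linear part of the system for each rate $\delta\in[\delta_-,\delta_+]$, and usually suppress the index $\delta$. The deterministic identities in this section need only continuity of $\mu$.

Let $C(\cdot,m)$ and $S(\cdot,m)$ solve $\mathcal A\varphi=\delta\varphi$ with $(C,C_x)=(1,0)$ and $(S,S_x)=(0,1)$ at $x=m$. Their Wronskian is $w(x,m)=\exp(-\int_m^x\mu/a)$. Since $(S_x/w)_x=\delta S/(aw)$, we have $S,S_x>0$ for $x>m$. Define $R=S/S_x$ and $Q=\delta R$. Both vanish at $x=m$, and

$$
R_x=1+\frac{\mu R-\delta R^2}{a},\qquad Q_x=\delta+\frac{\mu Q-Q^2}{a},\qquad R_m=-\frac{w}{S_x^2}. \tag{3.1}
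$$

The last identity follows from $S_m=-C+(\mu/a)(m)\,S$. For $m\le x\le y$, put

$$
\Lambda(x,y,m)=\frac{S_x(x,m)}{S_x(y,m)}=\exp\Big(-\int_x^y\frac{Q(z,m)-\mu(z)}{a(z)}\,dz\Big). \tag{3.2}
$$

**Lemma 1.** Let $m\le x<y$. Then $Q(y,m)$ is strictly increasing in $\delta$, while $R(y,m)$ and $\Lambda(x,y,m)$ are strictly decreasing in $\delta$. In Model (A) with $\mu$ nondecreasing, $R_x>0$.

*Proof.* Let $\delta'>\delta$. By Eq. (3.1), the differences $Q_{\delta'}-Q_\delta$ and $R_{\delta'}-R_\delta$ solve linear first-order equations with zero initial value. The forcing terms are $\delta'-\delta>0$ and $-(\delta'-\delta)R_\delta^2/a<0$, respectively. This proves the claims for $Q$ and $R$, and Eq. (3.2) gives the claim for $\Lambda$. In Model (A), $aR_{xx}=\mu'R+(\mu-2\delta R)R_x$ almost everywhere and $R_x(m,m)=1$, which gives the last claim. ∎

For a trial barrier $y>m$ and a number $\xi$, the solution of $\mathcal Au=\delta u$ with $u(m)=\xi$ and $u_x(y)=1$ is

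$$
u(x;y,m,\xi)=\xi C(x,m)+p(y,m,\xi)S(x,m),\qquad p(y,m,\xi)=\frac{1-\xi C_x(y,m)}{S_x(y,m)}.
$$

Let $v(y,m,\xi)$ and $F(y,m,\xi)$ be the values of $u$ and $u_{xx}$ at $x=y$, so that $a(y)F=\delta v-\mu(y)$. The functions $u$, $u_x$ and $v$ are $C^1$ in all their arguments. Since $p_y=-F/S_x(y,m)$, we have

$$
\partial_yu_x=-F\Lambda(x,y,m),\qquad v_y=1-FR(y,m). \tag{3.3}
$$

Moving the point $(m,\xi)$ along the graph of $u$ does not change $u$. Hence

$$
(\partial_m+p\,\partial_\xi)u_x=0,\qquad(\partial_m+p\,\partial_\xi)v=0. \tag{3.4}
$$

Given a barrier $b$, let $g=g_\delta$ solve the linear equation

$$
g'(m)=p(b(m),m,g(m)),\qquad g(0)=0. \tag{3.5}
$$

In Model (G) we take the solution proportional to $m$, which is displayed in Subsection 5.2. Define

$$
f_\delta(x,m)=u\big(x\wedge b(m);b(m),m,g(m)\big)+(x-b(m))^+,\qquad V=\langle f\rangle,\qquad U=\langle\delta f\rangle,
$$

and abbreviate $F(b(m),m,g(m))$ to $F(m)$. The derivative $f_x$ is bounded on $\mathcal O$, uniformly in $\delta$, and $\mathcal AV=U$ on $\overline W$. Eq. (3.5) says that $\frac{d}{dm}f(m,m)=f_x(m,m)$, which is the Neumann condition on the diagonal. It gives

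$$
f(x,m)=\int_0^xf_x(z,z\wedge m)\,dz. \tag{3.6}
$$

Following Ferrari and Rodosthenous (2025), the integral $\int\varphi\diamond dL$ integrates $\varphi(X_t,M_t)$ against the continuous part of $L$. A jump at time $t$ contributes $\int_0^{\Delta L_t}\varphi(X_{t-}-z,M_{t-}\wedge(X_{t-}-z))\,dz$.

**Proposition 2.** For every admissible $L$ and $h>0$, we have $\sup_{t\le h}\mathbb EX_t^2<\infty$, $\mathbb EL_h<\infty$, and

$$
\begin{aligned}
&\mathbb E\Big[\int_{[0,h)}e^{-\delta t}dL_t+e^{-\delta h}f(X_{h-},M_{h-})\Big]-f(x,m)\\
&\qquad=\mathbb E\int_0^he^{-\delta t}(\mu-\delta f)(X_t,M_t)\,1_{\{X_t>b(M_t)\}}\,dt+\mathbb E\int_{[0,h)}e^{-\delta t}(1-f_x)\diamond dL_t.
\end{aligned} \tag{3.7}
$$

*Proof.* See Subsection 7.2. ∎

The next theorem adapts Theorems 1 and 2 of Dai et al. (2026) and the characterization of Bodnariu et al. (2025). We include its proof because our barriers need not be differentiable.

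**Theorem 1 (Verification Theorem).** For every barrier, $V(x,m)=J(x,m;D^b)$. The barrier is an equilibrium if and only if, for all $m$,

$$
V_x(x,m)\ge1\ \text{ for }m\le x<b(m),\qquad U(x,m)\ge\mu(x)\ \text{ for }x>b(m). \tag{3.8}
$$

In that case the smooth fit condition holds:

$$
U(b(m),m)=\mu(b(m)),\qquad\text{that is,}\qquad\langle F(m)\rangle=0. \tag{3.9}
$$

*Proof.* **Step 1.** For $L=D^b$, the right-hand side of Eq. (3.7) vanishes and $X$ is bounded. Letting $h\to\infty$ gives $f_\delta=\mathbb E\int e^{-\delta t}dD^b_t$, and so $V=J(\cdot\,;D^b)$. For a general $L$, it follows that $J(x,m;D^h)-V(x,m)$ is the $\nu$-average of Eq. (3.7).

**Step 2.** Assume Eq. (3.8). Then $\langle e^{-\delta t}(1-f_x)\rangle\le Kt$ everywhere, and $\langle e^{-\delta t}(\mu-\delta f)\rangle\le Kt(1+x)$ for $x>b(m)$. Therefore

$$
J(x,m;D^h)-V(x,m)\le Kh^2+Kh\,\mathbb E[L_{h-}-L_0].
$$

The right-hand side is $o(h)$ by right-continuity of $L$ and dominated convergence.

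**Step 3.** Assume that $b$ is an equilibrium. Take $L\equiv z_0\in(0,x-m)$. As $h\downarrow0$, the difference $J(x,m;D^h)-V(x,m)$ tends to $\int_0^{z_0}(1-V_x(x-z,m))\,dz$, which must be nonpositive. Hence $V_x\ge1$. Next take $L\equiv0$ and $x>b(m)$. The difference quotient tends to $\mu(x)-U(x,m)$, which must also be nonpositive. This proves Eq. (3.8).

Finally, $V_x\ge1=V_x(b(m),m)$ implies that $U-\mu=aV_{xx}\le0$ at $x=b(m)-$. Together with Eq. (3.8), this gives Eq. (3.9). ∎

**Definition 3.** An equilibrium barrier is *strict* if both inequalities in Eq. (3.8) are strict. A *self-fulfilling scar* is a strict equilibrium barrier that is not constant.

**Remark 2.** Exponential discounting admits no self-fulfilling scar. In that case Eqs. (3.7) and (3.8) give $V\ge J(\cdot\,;L)$ for every $L$. Thus $V$ is the optimal value, which does not depend on $m$. For a strict equilibrium, $b(m)=\sup\{x:V_x>1\}$ is then constant.

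**Remark 3.** The function $f(\cdot,m)$ depends only on the restriction of $b$ to $[0,m]$. Freezing a strict equilibrium barrier at a lower level therefore gives another strict equilibrium. In Model (A), one self-fulfilling scar thus produces a continuum of them.

We call a continuous function $\delta\mapsto F_\delta$ *crossing* if $\langle F\rangle=0$ and, for some $\delta_0\in[\delta_-,\delta_+]$, $F_\delta$ has the sign of $\delta-\delta_0$ for all $\delta\in I$. A strictly increasing function with mean zero is crossing. If $\beta$ is non-exponential, $F$ is crossing and $\chi$ is continuous and strictly increasing on $[\delta_-,\delta_+]$, then

$$
\langle F\chi\rangle=\langle F\,(\chi-\chi_{\delta_0})\rangle>0. \tag{3.10}
$$

**Proposition 3.** Let $b$ be a monotone barrier.

(a) As measures in $m$,

$$
d\big[U(b(m),m)\big]=\big\langle\delta\,(1-F(m)R(b(m),m))\big\rangle\,db(m). \tag{3.11}
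$$

(b) Suppose that $\beta$ is non-exponential and $F(m)$ is crossing for every $m$. Then $\pi(x,m):=-\langle F(m)\Lambda(x,b(m),m)\rangle$ is positive on $W$. For $m_1<m_2\le x\wedge\bar m$,

$$
V_x(x,m_2)-V_x(x,m_1)=\int_{m_1}^{m_2}\pi(x,m)\,1_{\{b(m)>x\}}\,db(m), \tag{3.12}
$$

and $V(x,m_2)-V(x,m_1)$ has the sign of $b(m_2)-b(m_1)$. On the diagonal,

$$
d\big[V_x(m,m)\big]=V_{xx}(m,m)\,dm+\pi(m,m)\,db(m). \tag{3.13}
$$

*Proof.* Apply the chain rule for continuous functions of bounded variation to $v(b(m),m,g(m))$ and $u_x(x;b(m),m,g(m))$. By Eqs. (3.4) and (3.5), the contributions of the last two arguments cancel. Eq. (3.3) then gives Eqs. (3.11)–(3.13), since $V_x(x,m)=1$ whenever $b(m)\le x$. Lemma 1 and Eq. (3.10) give $\pi>0$. By Eqs. (3.6) and (3.12) and Fubini's theorem,

$$
V(x,m_2)-V(x,m_1)=\int_{m_1}^{m_2}\Big(\int_m^{x\wedge b(m)}\pi(z,m)\,dz\Big)\,db(m),
$$

which has the stated sign. ∎

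## 4 Self-Fulfilling Scars

Throughout this section we work in Model (A), and $\beta$ is non-exponential.

### 4.1 Realization of Monotone Barriers

**Theorem 2.** Let $b$ be a monotone barrier, let $\ell=\max b$, and let $\sigma^2\ge14\,\delta_+\ell^2$. Then there is a positive, bounded, nondecreasing Lipschitz drift $\mu$ for which $b$ is a strict equilibrium. For $m_1<m_2\le x\wedge\bar m$, the difference $V(x,m_2)-V(x,m_1)$ has the sign of $b(m_2)-b(m_1)$.

*Proof.* Let $b_1=\min b$ and $\mathcal K=\{\mu\in C[0,\ell]:0\le\mu\le2\delta_+\ell\}$. Norms are supremum norms over $\overline W$ or $[0,\ell]$.

**Step 1.** We prove an a priori estimate. Let $\mu\in\mathcal K$ and $\delta\in[\delta_-,\delta_+]$. Suppose that $\varphi$ satisfies Eq. (3.6), that $\mathcal A\varphi-\delta\varphi=e$ on $\overline W$, and that $\varphi_x$ is bounded and vanishes on the barrier. Then

$$
|\varphi(x,m)|\le x\|\varphi_x\|,\qquad\|\varphi_x\|\le\ell\|\varphi_{xx}\|\le\frac\ell a\big(\|e\|+3\delta_+\ell\|\varphi_x\|\big).
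$$

Since $a\ge7\delta_+\ell^2$, we obtain $\|\varphi_x\|\le\|e\|/(4\delta_+\ell)$. We apply this estimate three times.

For $\varphi=f_\delta-x$, we have $e=\delta x-\mu$ and $\|e\|\le2\delta_+\ell$. Hence

$$
\tfrac12\le f_x\le\tfrac32,\qquad\tfrac12x\le f\le\tfrac32x. \tag{4.1}
$$

For $\varphi=f^\mu_\delta-f^{\tilde\mu}_\delta$ with $\mu,\tilde\mu\in\mathcal K$, we have $e=(\tilde\mu-\mu)\,\partial_xf_\delta^{\tilde\mu}$. Hence

$$
\|U^\mu-U^{\tilde\mu}\|\le\tfrac38\|\mu-\tilde\mu\|. \tag{4.2}
$$

For $\varphi=f_{\delta'}-f_\delta$ with $\delta'>\delta$, we have $\mathcal A\varphi-\delta'\varphi=(\delta'-\delta)f_\delta$. Hence $\delta_+|\varphi|\le\frac38(\delta'-\delta)x$, and

$$
\delta'f_{\delta'}-\delta f_\delta=(\delta'-\delta)f_\delta+\delta'\varphi\ge\tfrac18(\delta'-\delta)x\quad\text{on }\overline W. \tag{4.3}
$$

**Step 2.** We construct the drift. For $\mu\in\mathcal K$, define $T\mu$ on $[b_1,\ell]$ by

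$$
(T\mu)(b(m))=U^\mu(b(m),m),
$$

and extend it as a constant to $[0,b_1]$. By Eq. (3.11), $T\mu$ is well defined and Lipschitz. By Eqs. (4.1) and (4.2), $T$ is a contraction of $\mathcal K$. Let $\mu$ be its fixed point, extended as a constant to $[\ell,\infty)$. Then $\mu$ is positive and Eq. (3.9) holds. By Eq. (4.3), $F(m)$ is strictly increasing in $\delta$, so it is crossing and Proposition 3(b) applies.

**Step 3.** We verify the inequality above the barrier. Eq. (4.1) gives $F(m)\le3\delta_+\ell/(2a)\le3/(14\ell)$. Eq. (3.1) gives $R_x\le1+2R/(7\ell)$, and so $R\le7\ell/5$ on $\overline W$. Thus $1-FR>0$ at the barrier. By Lemma 1 and Eq. (3.10), $\langle FR\rangle<0<\langle FQ\rangle$. Hence the density in Eq. (3.11) satisfies

$$
\delta_-<\delta_-\langle1-FR\rangle\le\langle\delta(1-FR)\rangle=\bar\delta-\langle FQ\rangle<\bar\delta.
$$

Consequently $\mu$ is nondecreasing, and all its difference quotients are below $\bar\delta$. Above the barrier $U_x=\bar\delta$, so Eq. (3.9) gives $U(x,m)>\mu(x)$ for $x>b(m)$.

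**Step 4.** We verify the inequality below the barrier. Let $\hat m=0$ if $b$ is nondecreasing and $\hat m=\bar m$ otherwise, so that $b(\hat m)=b_1>\hat m$. Put

$$
P(x)=V_x(x,x\wedge\hat m)-1,\qquad\mu_1=\mu(b_1).
$$

By Eqs. (3.6) and (4.1), $U(x,x\wedge\hat m)$ is strictly increasing in $x$, and it equals $\mu_1$ at $x=b_1$. Since $db\le0$ on $[0,\hat m]$, Eq. (3.13) and $\mathcal AV=U$ give, on $[0,b_1]$,

$$
a\,dP\le aV_{xx}(x,x\wedge\hat m)\,dx=\big(U(x,x\wedge\hat m)-\mu_1-\mu_1P\big)\,dx.
$$

Therefore $e^{\mu_1x/a}P(x)$ is strictly decreasing on $[0,b_1]$. As $P=0$ on $[b_1,\infty)$, we obtain $P>0$ on $[0,b_1)$.

Now let $(x,m)\in W$ and $m'=x\wedge\hat m$. Then $b(m')\le b(m)$, and Eq. (3.12) gives

$$
V_x(x,m)\ge V_x(x,m')=1+P(x)\ge1.
$$

If $b(m')<b(m)$, the first inequality is strict because $b(m)>x$. Otherwise $x<b(x\wedge\hat m)$, which forces $x<b_1$, and the second inequality is strict. Theorem 1 and Proposition 3(b) complete the proof. ∎

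**Remark 4.** The decreasing barrier in Propositions 4 and 5 of Dai et al. (2026) satisfies Definition 1. It is therefore also an equilibrium for the payoff (2.2), with the same discount function but with another drift and volatility. When these coefficients are unknown, the shape of the barrier alone does not reveal a scar in preferences.

### 4.2 Rigidity and Branching

In Theorem 2 the drift is fitted to the barrier. We now fix the drift. For $\xi\in C(I)$, define

$$
\Psi(y,m,\xi)=\langle\delta\,v_\delta(y,m,\xi_\delta)\rangle-\mu(y),\qquad G(y)=\Psi(y,0,0)=\langle Q(y,0)\rangle-\mu(y).
$$

The maps $\Psi$ and $p$ are affine in $\xi$, where we regard $p$ as taking values in $C(I)$. They are of class $C^j$ when $\mu$ is, for $j=1,2$. Eq. (3.9) reads $\Psi(b(m),m,g(m))=0$, which together with Eq. (3.5) is a differential-algebraic equation. In particular, every equilibrium barrier satisfies $G(b(0))=0$.

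Let $b^*>0$ be a zero of $G$, and let $g^*$ solve Eq. (3.5) for the constant barrier $b^*$. For this barrier, $f(x,m)=S(x,0)/S_x(b^*,0)$ when $x\le b^*$. Hence, for all $m<b^*$,

$$
F(m)=F^*:=\frac{Q(b^*,0)-\mu(b^*)}{a},\qquad\Psi(b^*,m,g^*(m))=0.
$$

By Lemma 1, $F^*$ is crossing. For $0\le m<b^*$, Eq. (3.3) gives

$$
\Theta(m):=\Psi_y(b^*,m,g^*(m))=\big\langle\delta\,(1-F^*R(b^*,m))\big\rangle-\mu'(b^*). \tag{4.4}
$$

This function plays the role of the determinant in the example of Dai et al. (2026).

**Theorem 3.** Let $\mu\in C^1$, let $b$ be an equilibrium barrier, and put $b^*=b(0)$.

(a) If $\Theta$ has no zero in $[0,b^*)$, then $b$ is constant.

(b) If $\mu$ is nondecreasing and $\mu'(b^*)\le\delta_-$, then $\Theta>0$, and so $b$ is constant.

*Proof.* (a) Let $[0,m_0]$ be the largest initial interval in $[0,\bar m]$ on which $b=b^*$, and suppose that $m_0<\bar m$. Then $m_0<b^*$ and $\Theta(m_0)\ne0$. By the implicit function theorem, near $(b^*,m_0,g^*(m_0))$ the equation $\Psi=0$ is equivalent to $y=Y(m,\xi)$, with $Y\in C^1$. If $m_0=0$, we first extend $\mu$ to $\mathbb R$.

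Since $b$ is continuous, both $g$ and $g^*$ solve $\xi'=p(Y(m,\xi),m,\xi)$ just to the right of $m_0$, with the same initial value. Hence $g=g^*$ and $b=b^*$ there. This contradicts the choice of $m_0$.

(b) By Eq. (3.1) and Lemma 1, $1-F^*R(b^*,0)=R_x(b^*,0)>0$. Since $0<R(b^*,m)\le R(b^*,0)$, it follows that $1-F^*R(b^*,m)>0$ for every $\delta$. Lemma 1 and Eq. (3.10) give $\langle F^*R(b^*,m)\rangle<0$. Therefore

$$
\Theta(m)\ge\delta_-\langle1-F^*R(b^*,m)\rangle-\mu'(b^*)>\delta_--\mu'(b^*)\ge0.\qquad∎
$$

**Remark 5.** The hypothesis in (b) is the condition $\mu'\le\delta$ of Shreve et al. (1984), imposed at one point and with the long-run rate. For constant $\mu$, the function $G$ is strictly increasing by Lemma 1. Hence, in the example of Dai et al. (2026) with $q=0$, their constant barrier is the only equilibrium among all barriers of Definition 1.

Conversely, a nondegenerate zero of $\Theta$ produces a scar. For $\mu\in C^2$, put $\Gamma(m)=\Psi_{yy}(b^*,m,g^*(m))$.

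**Proposition 4.** Let $\mu\in C^2$ with $\mu(0)>0$ and $\mu'<\bar\delta$. Suppose that $G$ has a zero, and let $b^*$ be the smallest one.

(a) The constant barrier $b^*$ is a strict equilibrium.

(b) Suppose that $0<m_0<b^*$, $\Theta(m_0)=0$ and $\Theta'(m_0)\Gamma(m_0)\ne0$. For every $\bar m>m_0$ close enough to $m_0$, there is a self-fulfilling scar that equals $b^*$ on $[0,m_0]$ and is $C^1$ and strictly monotone on $[m_0,\bar m]$. It satisfies $b'(m_0+)=-\Theta'(m_0)/\Gamma(m_0)$.

*Proof.* Since $\mu'<\bar\delta$, Eq. (3.9) implies $U>\mu$ above the barrier. It therefore suffices to obtain Eq. (3.9) and to show that $V_x>1$ on $W$.

(a) Eq. (3.9) holds because $G(b^*)=0$. As $G(0)=-\mu(0)$, we have $G<0$ on $[0,b^*)$. For $x<b^*$, Eq. (3.2) and Jensen's inequality give

$$
V_x=\langle\Lambda(x,b^*,0)\rangle\ge\exp\Big(-\frac1a\int_x^{b^*}G(z)\,dz\Big)>1.
$$

(b) We solve $\Psi_y=0$ in place of $\Psi=0$. Since $\Gamma(m_0)\ne0$, this equation has a local $C^1$ solution $y=Y(m,\xi)$ through $(b^*,m_0,g^*(m_0))$. Let $g$ solve

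$$
g'=p(Y(m,g),m,g),\qquad g(m_0)=g^*(m_0),
$$

and put $b(m)=Y(m,g(m))$ for $m\ge m_0$. By Eq. (3.4),

$$
\frac d{dm}\Psi(b(m),m,g(m))=\Psi_y\,b'(m)=0,
$$

so Eq. (3.9) holds. Differentiating $\Psi_y=0$ at $m_0$ gives $\Gamma(m_0)b'(m_0+)+\Theta'(m_0)=0$. Thus $b$ is strictly monotone just to the right of $m_0$.

The function $aV_{xxx}=U_x-\mu'V_x-\mu V_{xx}$ is continuous on $\overline W$. On the barrier we have $V_x=1$, $V_{xx}=0$ and $aV_{xxx}=\bar\delta-\mu'>0$. Hence there is $\varepsilon>0$ such that $V_x>1$ for $b(m)-\varepsilon\le x<b(m)$ and all $m$ near $m_0$. For $m\le x\le b(m)-\varepsilon$ and $m$ near $m_0$, the same inequality follows from (a) by continuity. ∎

## 5 Two Specific Examples

### 5.1 A Dividend Problem with Interest under a Pseudo-Exponential Discount Function

Consider Model (A) with

$$
\mu(x)=\mu_0+rx,\qquad\beta(t)=\rho e^{-\delta_1t}+(1-\rho)e^{-\delta_2t},
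$$

where $\mu_0>0$, $r\ge0$, $0<\rho<1$ and $0<\delta_1<\delta_2$. The case $r=0$ is the example of Dai et al. (2026) with $q=0$.

**Theorem 4.** Fix $\mu_0$, $r$, $\sigma$ and $\delta_1$.

(a) If $r\le\delta_1$, then every equilibrium barrier is constant, for all $\rho$ and $\delta_2$.

(b) If $r>\delta_1$, then the following statements hold for a nonempty open set of pairs $(\rho,\delta_2)$.

1. Exactly one constant barrier $b^*$ is an equilibrium.
2. There are $0<m_0<m_1$ such that, for every $\bar m\in(m_0,m_1)$, some self-fulfilling scar equals $b^*$ on $[0,m_0]$ and is strictly increasing on $[m_0,\bar m]$. Its value equals that of $b^*$ at states with $m\le m_0$, and is strictly larger at all states with $m>m_0$.
3. Every $C^1$-neighbourhood of $\mu$ contains a nonempty $C^2$-open set of increasing drifts that admit a nonincreasing self-fulfilling scar.

Here neighbourhoods refer to uniform norms on $[0,\infty)$.

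*Proof.* Part (a) follows from Theorem 3(b). For part (b), see Subsection 7.3. ∎

Thus scars of either direction persist under perturbation. Those in statement 3 have the direction found by Dai et al. (2026): a worse record raises the barrier.

### 5.2 A Proportional Barrier for Geometric Brownian Motion

Consider Model (G) and put $a_0=\sigma_0^2/2$. Let $\theta>0>\eta$ be the roots of $a_0s(s-1)+rs=\delta$. Then

$$
-\theta\eta=\frac{\delta}{a_0},\qquad(\theta-1)(1-\eta)=\frac{\delta-r}{a_0}. \tag{5.1}
$$

The function $\psi(z)=(1-\eta)z^\theta+(\theta-1)z^\eta$ satisfies $\psi(1)=\psi'(1)$. For $k>1$, Eq. (5.1) gives

$$
k\psi'(k)=\theta k^\theta-\eta k^\eta+\frac\delta{a_0}(k^\theta-k^\eta)>0,\qquad k^2\psi''(k)=\frac{\delta-r}{a_0}(\theta k^\theta-\eta k^\eta).
$$

Hence, for $b(m)=km$, Eq. (3.5) is solved by $g(m)=m\psi(1)/\psi'(k)$. On $\overline W$ we have $f(x,m)=m\psi(x/m)/\psi'(k)$, and

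$$
F(m)=\frac1{km}\cdot\frac{\delta-r}{a_0+N_\delta(k)},\qquad N_\delta(k):=\frac{Q(k,1)}k=\delta\,\frac{k^\theta-k^\eta}{\theta k^\theta-\eta k^\eta}. \tag{5.2}
$$

**Theorem 5.** Let $\beta$ be non-exponential.

(a) For $k>1$, the barrier $b(m)=km$ is an equilibrium if and only if

$$
\Phi(k):=\int\frac{\delta-r}{a_0+N_\delta(k)}\,\nu(d\delta)=0.
$$

In that case it is strict, $\delta_-<r<\bar\delta$, and $V(x,m)>x$ for all $x\ge m>0$.

(b) There is a unique $r_*\in(\delta_-,\bar\delta)$ for which $\langle\theta\rangle=1$. For every $r\in(r_*,\bar\delta)$, the equation $\Phi(k)=0$ has a solution $k>1$.

*Proof.* (a) Necessity follows from Eqs. (3.9) and (5.2). Conversely, suppose that $\Phi(k)=0$. Then Eq. (3.9) holds, $\delta_-<r<\delta_+$, and $F(m)$ is crossing with $\delta_0=r$. By Lemma 1 and Eq. (3.10),

$$
\bar\delta-r=km\,\big\langle F(m)\,(a_0+N(k))\big\rangle>0.
$$

Hence $U(x,m)-rx=(\bar\delta-r)(x-km)>0$ for $x>km$. For $m\le x<km$, Eq. (3.12) gives $V_x(x,m)>V_x(x,x/k)=1$. By Theorem 1 the barrier is a strict equilibrium, and Eq. (3.6) gives $V>x$.

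(b) The root $\theta$ is continuous and strictly decreasing in $r$. It is strictly increasing and strictly concave in $\delta$, and it equals $1$ when $\delta=r$. Thus $\langle\theta\rangle>1$ at $r=\delta_-$, while $\langle\theta\rangle<1$ at $r=\bar\delta$ by Jensen's inequality. This gives $r_*$. For $r\in(r_*,\bar\delta)$, Eq. (5.1) yields

$$
\Phi(1+)=\frac{\bar\delta-r}{a_0}>0,\qquad\Phi(\infty)=\Big\langle\frac{\delta-r}{a_0+\delta/\theta}\Big\rangle=\langle\theta\rangle-1<0.
$$

The intermediate value theorem gives a solution. ∎

**Remark 6.** A constant barrier $y>0$ has $f_\delta(x)=(y/\theta)(x/y)^\theta$ for $x\le y$, so it satisfies smooth fit only when $r=r_*$. In the range of Theorem 5(b), the running minimum supplies a scale that the model itself lacks. Once wealth has fallen to $m$, it never again exceeds $km$.

For example, let $r=a_0$ and $\beta(t)=\frac{205}{326}e^{-rt/4}+\frac{121}{326}e^{-4rt}$. Then $\theta=-\eta\in\{\frac12,2\}$, and

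$$
\Phi(3)=-\frac{205}{326}\cdot\frac35+\frac{121}{326}\cdot\frac{123}{121}=0.
$$

Paying out everything above three times the historical minimum is therefore a strict equilibrium. Its value on the diagonal is $V(m,m)=\frac{27+246\sqrt3}{326}\,m\approx1.39\,m$, compared with $m$ for immediate liquidation.

## 6 Conclusion

Time inconsistency alone can make an equilibrium dividend barrier depend on the worst past performance. Among weighted discount functions with rates in a compact subset of $(0,\infty)$, strict equilibria of this kind occur in some model exactly when the discount function is non-exponential. With constant volatility and a nondecreasing $C^1$ drift, they require a marginal return at the barrier above the long-run discount rate, and this threshold cannot be raised.

Our results concern continuous, time-homogeneous barriers. They do not classify band strategies or discontinuous barriers. The branches in Theorem 4 are constructed only near the branching level and are frozen above it, and their maximal continuation remains to be determined.

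## References

Azéma, J., and Yor, M. (1979). Une solution simple au problème de Skorokhod. *Séminaire de Probabilités XIII*, 90–115.

Bernheim, B. D., Ray, D., and Yeltekin, Ş. (2015). Poverty and self-control. *Econometrica* 83, 1877–1911.

Bodnariu, A., Lindensjö, K., and Rodosthenous, N. (2025). Time-inconsistent singular control problems: Reflection and absolutely continuous controls with exploding rates. arXiv:2507.04836.

Cao, Y., Guan, G., Liang, Z., and Luo, X. (2026). Equilibrium singular dividend control under ambiguity aggregation of heterogeneous discount rates. arXiv:2606.25461.

Dai, R., Guan, G., Liang, Z., and Luo, X. (2026). Time-inconsistent singular control problems with a running minimum process. arXiv:2605.19914.

Ebert, S., Wei, W., and Zhou, X. Y. (2020). Weighted discounting: On group diversity, time-inconsistency, and consequences for investment. *Journal of Economic Theory* 189, 105089.

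Ferrari, G., and Rodosthenous, N. (2025). On the singular control of a diffusion and its running infimum or supremum. arXiv:2501.17577.

Harris, C., and Laibson, D. (2013). Instantaneous gratification. *Quarterly Journal of Economics* 128, 205–248.

Jeanblanc-Picqué, M., and Shiryaev, A. N. (1995). Optimization of the flow of dividends. *Russian Mathematical Surveys* 50, 257–277.

Krusell, P., and Smith, A. A. (2003). Consumption–savings decisions with quasi-geometric discounting. *Econometrica* 71, 365–375.

Liang, Z., Luo, X., and Yuan, F. (2024). Equilibria for time-inconsistent singular control problems. *SIAM Journal on Control and Optimization* 62; arXiv:2310.09198.

Shreve, S. E., Lehoczky, J. P., and Gaver, D. P. (1984). Optimal consumption for general diffusions with absorbing and reflecting barriers. *SIAM Journal on Control and Optimization* 22, 55–75.

Strotz, R. H. (1955). Myopia and inconsistency in dynamic utility maximization. *Review of Economic Studies* 23, 165–180.

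Zhao, Q., Wei, J., and Wang, R. (2014). On dividend strategies with non-exponential discounting. *Insurance: Mathematics and Economics* 58, 1–13.

## 7 Some Auxiliary Proofs

### 7.1 Proof of Proposition 1

We use an alternating construction, as in the example of Dai et al. (2026). After the initial jump, a solution must alternate between two phases. Starting from $X<b(M)$, it is uncontrolled until $X=b(M)$. Starting from $X=b(M)$, it is reflected at the constant level $b(M)$ until $X=M$. Each phase has a unique strong solution.

Consider a completed uncontrolled phase that starts on the diagonal. During it, $X$ rises from its minimum by at least $\min_{[0,\bar m]}(b(m)-m)>0$. The increments of $X$ there are those of $\int\mu(X)\,dt+\sigma B$, a continuous process with bounded coefficients. Hence the phases cannot accumulate in finite time. In Model (G), the same argument applies to $\log X$, with gap $\log k$. ∎

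### 7.2 Proof of Proposition 2

Since $X\ge0$, the control contributes a nonpositive term to Itô's formula for $X^2$. Localization and Gronwall's inequality give $\sup_{t\le h}\mathbb EX_t^2<\infty$. Eq. (2.1) then gives $\mathbb EL_h<\infty$.

For Eq. (3.7), we use an approximation familiar from the martingales of Azéma and Yor (1979). In Model (A), write

$$
f(x,m)=g(m)+g'(m)(x-m)+\int_m^x(x-z)\,\chi(z,m)\,dz,
$$

where $\chi(z,m)=u_{xx}(z;b(m),m,g(m))\,1_{\{z\le b(m)\}}$. Choose smooth functions $g_n\to g$ in $C^1$. Choose smooth, uniformly bounded functions $\chi_n\to\chi$ pointwise, with a common compact support. Define $f^n$ by the same formula from $g_n$ and $\chi_n$.

Then $f^n$ is smooth, $f^n_{xx}=\chi_n$ and $f^n_m(m,m)=0$. The process $M$ moves only on the diagonal, also along the path used to define $\diamond$. Hence Itô's formula gives, up to ruin,

$$
d\big[e^{-\delta t}f^n(X_t,M_t)\big]=e^{-\delta t}\big[(a\chi_n+\mu f^n_x-\delta f^n)\,dt+\sigma f^n_x\,dB_t-f^n_x\diamond dL_t\big].
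$$

The functions $f^n_x$ are uniformly bounded and converge pointwise to $f_x$. By dominated convergence, the formula also holds for $f$. Since

$$
a\chi+\mu f_x-\delta f=(\mu-\delta f)\,1_{\{x>b(m)\}},\qquad f(0,0)=0,
$$

taking expectations gives Eq. (3.7).

In Model (G), this argument applies before the first time $\tau_n$ at which $M\le1/n$, and a jump at $\tau_n$ is covered by Eq. (3.6). We have $\tau_n\uparrow\tau$, the derivative $f_x$ is bounded, and $|f|\le Kx$. Letting $n\to\infty$ gives Eq. (3.7). ∎

### 7.3 Proof of Theorem 4(b)

Fix $\alpha\in(0,\mu_0/a)$ and write $\delta_2=r+a\lambda^2$ with $\lambda>0$. All limits in Steps 2–4 are taken as

$$
\lambda\to\infty,\qquad(1-\rho)\lambda\to\alpha.
$$

This resembles the limit of Harris and Laibson (2013), except that the weight of the impatient rate vanishes. We prove the statements whenever $\lambda$ is large and $(1-\rho)\lambda$ is close to $\alpha$, which describes an open set of parameters. Since $\bar\delta\to\infty$, we may assume that $r<\bar\delta$.

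A subscript $i\in\{1,2\}$ refers to the rate $\delta_i$. Put $\phi_i(y)=(Q_i(y,0)-\mu(y))/a$, so that $G/a=\rho\phi_1+(1-\rho)\phi_2$. By Eq. (3.1), $\phi_i(0)=-\mu_0/a$ and

$$
a\phi_i'=\delta_i-r-(\mu+a\phi_i)\phi_i,\qquad a\phi_i''=-r\phi_i-(\mu+2a\phi_i)\phi_i'. \tag{7.1}
$$

**Step 1.** We study the patient rate. Since $\delta_1<r$, Eq. (7.1) gives $\phi_1'(0)<0$ and $\phi_1<0$ everywhere. Hence $\partial_yQ_1(y,0)=\delta_1-Q_1\phi_1\ge\delta_1$, and

$$
a|\phi_1|'=r-\delta_1-Q_1|\phi_1|\le r-\delta_1y|\phi_1|.
$$

Integrating this inequality gives $|\phi_1(y)|=O(1/y)$, and so $|\phi_1|\le K_1/\mu$ for some constant $K_1$.

By Eq. (7.1), $\phi_1''>0$ at every critical point of $\phi_1$. Thus $\phi_1$ decreases to its only critical point and then increases to $0$. Since $\alpha<\mu_0/a$, the function $\phi_1+\alpha$ has exactly one zero $y_\alpha$. Moreover, $\phi_1'>0$ on $[y_\alpha-\varepsilon,\infty)$ for some $\varepsilon\in(0,y_\alpha)$.

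**Step 2.** We study the impatient rate. Eq. (7.1) gives $\phi_2\le\lambda$, and Eq. (3.1) gives $\partial_yQ_2\ge a\lambda^2-Q_2^2/a$. By comparison,

$$
a\lambda\tanh(\lambda(y-m))\le Q_2(y,m)\le Q_2(y,0)\le\mu(y)+a\lambda. \tag{7.2}
$$

By Eq. (3.2), $S_x(y,m)\ge w(y,m)\cosh(\lambda(y-m))$ for this rate. Eq. (3.1) then shows that $\partial_mQ_2$ is exponentially small in $\lambda$, uniformly on compact subsets of $\{0\le m<y\}$. Hence so is $Q_2(y,0)-Q_2(y,m)$. By Eq. (3.1), the $y$-derivative of this difference is exponentially small as well.

By Eq. (7.1), the function $H=a\phi_2'+r/2$ satisfies

$$
aH'=-(2Q_2(y,0)-\mu)H+\frac{r\mu}2,\qquad H(0)=a\lambda^2+\frac r2.
$$

Using Eq. (7.2), we obtain for bounded $y$

$$
0\le H(y)\le\frac K{\cosh^2(\lambda y)}\Big(\lambda^2+\int_0^y\cosh^2(\lambda z)\,dz\Big).
$$

Consequently, uniformly on compact subsets of $\{0\le m<y\}$,

$$
\frac{\phi_2}\lambda\to1,\qquad\frac{Q_2}{a\lambda}\to1,\qquad a\phi_2'\to-\frac r2,\qquad\partial_yQ_2\to\frac r2. \tag{7.3}
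$$

**Step 3.** We prove statement 1. For $y\ge1$, put $c=\lambda^2/(2\lambda+\mu(y)/a)$. For large $\lambda$ we have $\phi_2(1)\ge\lambda/2>c$. By Eq. (7.1), $\phi_2'>0$ at any point of $[1,y]$ where $\phi_2=c$. Hence $\phi_2(y)\ge c$, and

$$
\frac{\mu(y)G(y)}a\ge-K_1+\frac{(1-\rho)\lambda}{2/\mu(y)+1/(a\lambda)}.
$$

Thus there is a fixed $y_1>y_\alpha$ such that eventually $G>0$ on $[y_1,\infty)$. On $[0,y_\alpha-\varepsilon]$, we eventually have $G/a\le\rho\phi_1+(1-\rho)\lambda<0$. On $[y_\alpha-\varepsilon,y_1]$, Eq. (7.3) gives $G/a\to\phi_1+\alpha$ in $C^1$.

Therefore $G$ has exactly one zero $b^*$, with $G'(b^*)>0$ and $b^*\to y_\alpha$. Theorem 1 and Proposition 4(a) give statement 1.

**Step 4.** We prove statement 2. By Eq. (3.3), $aF_y=\delta-\mu'-QF$. Denote this quantity, evaluated at $(b^*,m,g^*(m))$, by $Z(m)$. For any $C^2$ drift,

$$
\Theta=\langle Z\rangle,\qquad\Theta'=-\langle F^*\partial_mQ\rangle,\qquad\Gamma=-\mu''(b^*)-\Big\langle F^*\partial_yQ+\frac{QZ}a\Big\rangle, \tag{7.4}
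$$

where $Q$ and its derivatives are evaluated at $(b^*,m)$. In the present case $F^*_i=\phi_i(b^*)$, and Step 2 gives

$$
Z_2(m)=a\phi_2'(b^*)+\big(Q_2(b^*,0)-Q_2(b^*,m)\big)\phi_2(b^*)\to-\frac r2,\qquad Z_2'(m)\to0.
$$

Hence, in $C^1$ on compact subsets of $[0,y_\alpha)$, both $Z_1$ and $\Theta$ converge to

$$
\Theta_\infty(m)=\delta_1-r+\alpha Q_1(y_\alpha,m).
$$

We have $\Theta_\infty(0)=a\phi_1'(y_\alpha)>0$ and $\Theta_\infty(y_\alpha-)=\delta_1-r<0$. Also $\Theta_\infty'<0$ by Eq. (3.1). Thus $\Theta_\infty$ has a simple zero $m_\infty\in(0,y_\alpha)$, and eventually $\Theta$ has a zero $m_0\to m_\infty$ with $\Theta'(m_0)<0$.

In the formula for $\Gamma(m_0)$, Eq. (7.3) shows that the contribution of the impatient rate tends to $-\alpha(\frac r2-\frac r2)=0$. Since $Z_1(m_0)\to0$, Lemma 1 gives

$$
\Gamma(m_0)\to\alpha\,\partial_yQ_1(y_\alpha,m_\infty)>0.
$$

Proposition 4(b) now yields scars that are strictly increasing on $[m_0,\bar m]$.

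The inequalities $F_1(m)<0<F_2(m)$ hold for $m\le m_0$, and by continuity they persist slightly beyond $m_0$. Hence Proposition 3(b) applies and gives $V(x,m)>V(x,m_0)$ for $x\ge m>m_0$. For $m\le m_0$, $V(\cdot,m)$ is the value of the constant barrier. This proves statement 2.

**Step 5.** We prove statement 3. Fix parameters as above and a number $A>\Gamma(m_0)$. Choose $\zeta\in C_c^\infty(\mathbb R)$ with $\zeta(s)=s^2/2$ on $[-1,1]$. For small $\kappa>0$, put

$$
\mu_\kappa(x)=\mu(x)+A\kappa^2\,\zeta\Big(\frac{x-b^*}\kappa\Big).
$$

Then $\mu_\kappa-\mu=O(\kappa^2)$ and $\mu_\kappa'-r=O(\kappa)$ uniformly, so $0<\mu_\kappa'<\bar\delta$. By Eq. (3.1), $G$ changes by $O(\kappa^2)$ on compact sets. Since $G'(b^*)>0$, its smallest zero moves by $O(\kappa^2)$. Therefore $\mu_\kappa''=A$ at the new zero.

By Eqs. (3.1) and (7.4), the functions $\Theta$, $\Theta'$ and $\Gamma+\mu''(b^*)$ depend continuously on $b^*$ and on $\mu\in C^1$, locally uniformly in $m$. Hence, for small $\kappa$, the new $\Theta$ has a zero near $m_0$ at which $\Theta'<0$ and $\Gamma$ is close to $\Gamma(m_0)-A<0$. Proposition 4(b) gives a scar with negative slope beyond that zero.

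Finally, $G'(b^*)=\Theta(0)$ remains positive for $\mu_\kappa$. Both zeros are therefore simple, and all the inequalities used are strict. They persist under $C^2$-small perturbations of $\mu_\kappa$, which completes the proof. ∎
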